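\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Rt}{\tilde R}
\newcommand{\Nb}{\bar N}

\title{A Short Proof of the Adaptivity Lower Bound\\ in Kernelised Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In kernelised bandit problems, a learner that does not know the regularity of the kernel pays for this in cumulative regret. Liu and Singh (2023) proved that a regret guarantee on a smoother reproducing kernel Hilbert space (RKHS) forces a large regret on a rougher one. In this work, we give a simpler proof of their theorem, with its explicit constant and over its whole range of radii. We add a perturbation to one smooth function, and we also subtract it. The term that is linear in the noise then cancels in the product of the two likelihoods, on every trajectory, so the change of measure reduces to the inequality of arithmetic and geometric means. No divergence, chain rule or testing inequality is needed. The same argument covers Sobolev and H\"older spaces, non-integer regularity, and every dimension.
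\end{abstract}

\section{Introduction}\label{sec:intro}

We study the continuum-armed bandit problem, in which a learner queries an unknown reward function $T$ times and is charged for the suboptimality of each query. When the function lies in an RKHS, the best achievable regret is governed by the regularity of the kernel. That regularity is seldom known, so one would like a single algorithm that is optimal for several regularities at once.

\citet{liu2023} showed that there is no such algorithm. Take two kernels on $[0,1]$ with Fourier decay rates $m_1<m_2$. Their main theorem says that regret at most $\Rt$ on a ball of the smoother RKHS forces regret of order at least
\[
T\,\Rt^{-\frac{m_1-1/2}{m_1+1/2}}
\]
on a ball of the rougher one. The reason is that an algorithm with small regret leaves some region under-explored, and a rough function can hide its maximum there.

To make this rigorous, one must compare the behaviour of the algorithm under a smooth function $f$ and under a perturbed function $f+g$. The log-likelihood ratio contains a term that is linear in the noise and depends on the adaptive queries. The existing proofs average this term away with the chain rule for Kullback--Leibler (KL) divergence. They then use a testing inequality, such as Pinsker's, to turn the divergence back into a statement about regret. We avoid both steps by giving $g$ a peak \emph{and} a trough. Then $f+g$ and $f-g$ both hide a maximum, we may use them together, and their linear terms cancel.

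Our contributions are the following.
\begin{enumerate}
\item We prove the main theorem of \citet{liu2023} in its full quantitative form (Theorem~\ref{thm:main}). Its whole probabilistic content is Lemma~\ref{lem:key}, which is proved from the formula for the Gaussian density and the inequalities $(u+v)/2\ge\sqrt{uv}$ and $e^{-u}\ge1-u$.
\item Two of the original hypotheses are not needed: that the balls be nested, and that an $L_2$ bound be given.
\item The same lemma gives the lower bound in every dimension and for real regularity (Theorem~\ref{thm:general}).
\end{enumerate}
Table~\ref{tab:compare} compares the ingredients of the proofs.

\begin{table}[ht]
\centering
\small
\caption{Ingredients of Our Proof and of Existing Arguments}\label{tab:compare}
\smallskip
\begin{tabular}{|p{4.6cm}|p{3.8cm}|p{6.2cm}|}
\hline
Argument & Reward functions & Change of measure\\ \hline
\citet{hadiji2019},\newline \citet{liu2023} & $f$ and one alternative for each bin & KL chain rule, Gaussian KL formula, Pinsker's inequality, averaging over bins\\ \hline
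Two-point method\newline \citep{ls2020} & $f$ and $f+g$ & KL chain rule, Gaussian KL formula, Pinsker or Bretagnolle--Huber inequality\\ \hline
This work & $f$ and $f\pm g$ & Arithmetic and geometric means of two Gaussian densities\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} states the lower bound and the lemma behind it. Section~\ref{sec:holder} treats H\"older spaces and higher dimensions, and Section~\ref{sec:discussion} discusses limitations. The proof of the main theorem is in Appendices~\ref{app:key} and~\ref{app:main}.

\section{Related Work}\label{sec:related}

\paragraph{Lower Bounds for Kernelised Bandits}
For a known kernel, regret lower bounds were proved by \citet{scarlett2017}. \citet{cai2021} simplified the Mat\'ern case using the compactly supported bumps of \citet{bull2011}, a construction that is also standard in regression \citep{tsybakov2009}. \citet{shekhar2022} add such bumps to a given function to obtain instance-dependent bounds, and \citet{ma2026} treat general kernels. These works change measure through KL divergence.

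\paragraph{Lower Bounds on Adaptivity}
\citet{lattimore2015} determined the cost of favouring one arm among finitely many. \citet{locatelli2018} ruled out minimax adaptation to a H\"older exponent, and \citet{hadiji2019} streamlined their proof. \citet{liu2023} carried Hadiji's argument over to Sobolev spaces and RKHSs. These three papers are the closest to ours, and we keep their layout: a wide, low bump on one half of the domain, and narrow bins on the other half.

The shortest earlier route that we know to bounds of this type selects one least-visited bin and applies the two-point method \citep[Chapters~14--15]{ls2020}. \citet{ji2026} use it in this way for adaptation to the number of optimal arms. It saves the averaging over alternatives, but still needs the KL chain rule and a testing inequality. We borrow its pigeonhole step.

\paragraph{Symmetrisation of Gaussian Shifts}
Averaging the densities of two opposite shifts is a classical device. It proves the inequality $\gamma(A+h)\ge e^{-\|h\|^2/2}\gamma(A)$ for a centred Gaussian measure $\gamma$ and a symmetric set $A$, which is usually attributed to Borell; see \citet[Section~5]{vdv2008}. Inequality~\eqref{eq:amgm} below is that computation, carried out for adaptively collected data. Pairs of opposite reward functions are also common in bandit lower bounds, for instance in \citet{ma2026}. What we add is a choice of instances for which this device replaces the whole information-theoretic part of the adaptivity proof.

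\section{Problem Setting}\label{sec:setting}

\paragraph{Problem Formulation}
The domain is $\X=[0,1]^d$, with $d=1$ except in Theorem~\ref{thm:general}. An algorithm has a random seed $U$, independent of the noise. At step $t\le T$ it chooses $x_t\in\X$ as a measurable function of $(U,y_1,\dots,y_{t-1})$ and observes $y_t=f(x_t)+\eta_t$. Writing $\E_f$ for expectation under the reward function $f$, its expected cumulative regret is
\[
\Reg(f)=\E_f\sum_{t=1}^T\Big(\max_{\X}f-f(x_t)\Big).
\]
The $\eta_t$ are independent $\mathcal N(0,\frac14)$ variables. \citet{liu2023} state their theorem for $\frac14$-subgaussian noise. As usual, a lower bound in that model refers to the worst noise law, and the divergence in their proof is computed for this Gaussian one.

\paragraph{Kernelised Bandit}
Let $k(x,x')=\kappa(x-x')$ be a positive-definite kernel with $\kappa$ continuous and integrable. It has \emph{Fourier decay rate} $s>d/2$ if, for some $0<c_1\le c_2$,
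\[
c_1(1+\|\omega\|^2)^{-s}\le\hat\kappa(\omega)\le c_2(1+\|\omega\|^2)^{-s}\qquad\text{for all }\omega\in\R^d .
\]
We write $\|\cdot\|_k$ for the norm of its RKHS on $\X$, and $\Hk_k(\X,B)$ for the ball of radius $B$. We use the standard description of this space. The RKHS on $\R^d$ consists of the continuous $u\in L_2(\R^d)$ for which the right side below is finite, and that quantity is the squared norm \citep[Theorem~10.12]{wendland2004}. Restriction to $\X$ does not increase the norm \citep{aronszajn1950}. Thus, with the unitary Fourier transform,
\begin{equation}\label{eq:fourier}
\|u\|_k^2\le(2\pi)^{-d/2}\int_{\R^d}\frac{|\hat u(\omega)|^2}{\hat\kappa(\omega)}\,d\omega .
\end{equation}

\section{Main Result: Adaptivity Lower Bound}\label{sec:main}

We first introduce the two constants in which the theorem is expressed, and then state it.

\subsection{Norm Comparison Between RKHS and Sobolev Space}

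For an integer $m\ge1$, let $W_0^m$ be the set of functions in the Sobolev space $W^{m,2}(\R)$ that vanish outside $[0,1]$. Write $|u|_m=\|u^{(m)}\|_{L_2(0,1)}$.

\begin{lemma}\label{lem:norm}
If $k$ has Fourier decay rate $m$, there is a constant $\bar c$ such that $\|u\|_k\le\bar c\,|u|_m$ for all $u\in W_0^m$.
\end{lemma}

This is the easy half of a standard norm equivalence, and Appendix~\ref{app:norm} proves it. From now on $\bar c$ is any constant that works for both kernels under consideration, for example the one used by \citet{liu2023}.

The second constant comes from the bump function $K_0(u)=\exp(-1/(1-u^2))\,\mathbf 1\{|u|<1\}$. Put
\[
\psi(x)=e\,K_0(4x-1),\qquad C(m)=1/|\psi|_m .
\]
The function $\psi$ is smooth, is positive exactly on $(0,\frac12)$, and has maximum $1$. Appendix~\ref{app:norm} also checks the crude bounds
\begin{equation}\label{eq:crude}
C(m)\le1,\qquad \sqrt8\le 1/C(1)\le5 .
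\end{equation}

\subsection{Lower Bound on Adaptivity to Kernel Regularity}

\begin{theorem}[\citealp{liu2023}, Theorems 3 and 9]\label{thm:main}
Let $k_1,k_2$ have Fourier decay rates $m_1<m_2$, both positive integers, and put $\alpha=m_1-\frac12$. Given $\Rt,B_1,B_2>0$, set $L_i=B_i/\bar c$ and
\begin{equation}\label{eq:Delta}
\Delta=\Big(\frac{C(m_1)}{32}\Big)^{\frac{\alpha}{\alpha+1}}L_1^{\frac1{\alpha+1}}\,\Rt^{-\frac{\alpha}{\alpha+1}} .
\end{equation}
Assume that the radii satisfy
\begin{equation}\label{eq:radii}
\frac{3}{32\Rt}\le\Delta\le2\,C(m_2)L_2 .
\end{equation}
Then, for every horizon $T$ and every algorithm,
\[
\sup_{f\in\Hk_{k_2}(\X,B_2)}\Reg(f)\le\Rt
\qquad\Longrightarrow\qquad
\sup_{f\in\Hk_{k_1}(\X,B_1)}\Reg(f)\ge\frac{\Delta T}{8}.
\]
\end{theorem}

The bound $\Delta T/8$ is exactly the original one, and~\eqref{eq:radii} restates two of the three original constraints on the radii (Appendix~\ref{app:full}). Admissible radii exist for every $\Rt$: first take $B_1$ large, and then $B_2$.

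\subsubsection{Proof Sketch}

The theorem follows by substituting bump functions into the next lemma, which makes no reference to smoothness or dimension.

\begin{lemma}\label{lem:key}
Let $0<a<H$ and $n\ge2$. Let $f,\varphi_1,\dots,\varphi_n$ be nonnegative measurable functions on $\X$, no two of which are nonzero at the same point, with $\max f=a$ and $\max\varphi_i=1$. Put
\[
f_{ij}=f+H(\varphi_i-\varphi_j).
\]
For every algorithm there are $i\ne j$ such that
\[
\Reg(f_{ij})\ge(H-a)\big(T-\Nb-2H^2\Nb\,T\big),
\qquad\text{where}\quad
\Nb=\frac2n\min\Big\{T,\frac{\Reg(f)}a\Big\}.
\]
\end{lemma}

Under $f$, the two least-visited bumps $\varphi_i,\varphi_j$ receive $N$ queries in total, with $\E_fN\le\Nb$. Under either $f_{ij}$ or $f_{ji}$, each of the other $T-N$ queries costs at least $H-a$. Since $f$ is the midpoint of $f_{ij}$ and $f_{ji}$, the average of their likelihoods is at least $e^{-2H^2N}$ times the likelihood of $f$, on every trajectory. Integrating gives the lemma (Appendix~\ref{app:key}). For the theorem we take $a$ and $H$ of order $\Delta$, and $n$ of order $\Rt\Delta$ (Appendix~\ref{app:main}).

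\subsubsection{A Sobolev Version of the Lower Bound}

The proof uses the RKHS balls only through their subsets $\{u\in W_0^{m_i}:|u|_{m_i}\le L_i\}$. Theorem~\ref{thm:main} therefore also holds with $\Hk_{k_i}(\X,B_i)$ replaced by the Sobolev ball $\{u\in W^{m_i,2}(\X):|u|_{m_i}\le L_i\}$. This gives Theorem~11 of \citet{liu2023}.

\subsubsection{Impossibility Result for Mat\'ern Kernels}

In one dimension, the Mat\'ern-$\nu$ kernel has Fourier decay rate $\nu+\frac12$ and minimax regret $\tilde\Theta(T^{(\nu+1)/(2\nu+1)})$, where the tilde hides logarithmic factors.

\begin{corollary}[\citealp{liu2023}, Corollary 5]\label{cor:matern}
Let $\nu_1<\nu_2$ belong to $\{\frac12,\frac32,\dots\}$, and fix $B_1,B_2>0$. An algorithm with regret $\tilde O(T^{(\nu_2+1)/(2\nu_2+1)})$ on the Mat\'ern-$\nu_2$ ball of radius $B_2$ has worst-case regret
\[
\tilde\Omega\Big(T^{\frac{\nu_1\nu_2+2\nu_2+1}{(\nu_1+1)(2\nu_2+1)}}\Big)
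\]
on the Mat\'ern-$\nu_1$ ball of radius $B_1$.
\end{corollary}

This exponent exceeds the minimax exponent for $\nu_1$. The proof is in Appendix~\ref{app:matern}.

\section{Connection with H\"older Spaces and Higher Dimensions}\label{sec:holder}

To apply Lemma~\ref{lem:key} in another space, one only needs to know how the norm of a bump grows when the bump is narrowed. This growth is the same for an RKHS with Fourier decay rate $\nu+d/2$ and for the H\"older space with exponent $\nu$, so the two obey the same lower bound. Here the H\"older norm is the largest of the supremum norms of the derivatives up to order $\ell=\lceil\nu\rceil-1$ and the $(\nu-\ell)$-H\"older seminorms of the derivatives of order $\ell$.

\begin{theorem}\label{thm:general}
Let $\X=[0,1]^d$ and let $\nu>0$ be real. Let $\|\cdot\|_{(1)}$ be either the RKHS norm of a kernel with Fourier decay rate $\nu+d/2$, or the H\"older norm with exponent $\nu$. Let $\|\cdot\|_{(2)}$ be any norm that is finite on smooth functions. For all $B_1,B_2>0$ there is $c>0$ such that, for every $T$, every $\Rt\ge1$ and every algorithm,
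\[
\sup_{\|f\|_{(2)}\le B_2}\Reg(f)\le\Rt
\qquad\Longrightarrow\qquad
\sup_{\|f\|_{(1)}\le B_1}\Reg(f)\ge c\,T\,\Rt^{-\frac{\nu}{\nu+d}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:general}. For H\"older exponents at most $1$, the result goes back to \citet{locatelli2018}. The extension to RKHSs with $d>1$, by cutting the domain into cubes, was suggested by \citet{liu2023}.

\section{Discussion}\label{sec:discussion}

One extra, negative bump removes the need for information-theoretic tools in the adaptivity lower bound. The argument has two limitations. The exact cancellation uses the quadratic form of the Gaussian log-likelihood, so a lower bound for another prescribed noise law would need its own computation. The function class must also contain both $f+g$ and $f-g$. This costs only a constant factor in a norm ball, but it can fail under shape constraints such as concavity. We have not revisited the upper bounds of \citet{liu2023}, which show that the exponent in Corollary~\ref{cor:matern} is tight.

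\appendix

\section{AUXILIARY}

\subsection{Proof of Lemma~\ref{lem:norm} and of the Bounds~\eqref{eq:crude}}\label{app:norm}

For $u\in W_0^m$ and $j<m$ we have $u^{(j)}(x)=\int_0^xu^{(j+1)}$, so $|u|_j\le|u|_{j+1}$ by Cauchy--Schwarz. By~\eqref{eq:fourier} and Plancherel's identity,
\[
\|u\|_k^2\le\frac1{c_1}\int(1+\omega^2)^m|\hat u(\omega)|^2\,d\omega
=\frac1{c_1}\sum_{j=0}^m\binom mj|u|_j^2\le\frac{2^m}{c_1}\,|u|_m^2 .
\]
This proves the lemma.

Since $\int|\psi'|=2$ and $\psi$ is supported on an interval of length $\frac12$, we have $8\le|\psi|_1^2\le2\max|\psi'|$. With $v=1/(1-u^2)$, we have $|K_0'(u)|\le2v^2e^{-v}\le8/e^2$, so $\max|\psi'|\le32/e<12$. Hence $\sqrt8\le|\psi|_1\le5$, and $|\psi|_m\ge|\psi|_1\ge1$. \qed

\subsection{Comparison with the Full Original Statement}\label{app:full}

This subsection only translates notation. \citet{liu2023} define $C(m)=e^{-1}/(2^{2m-1}\|K_0^{(m)}\|_{L_2(\R)})$, which equals $1/|\psi|_m$ by a change of variables. Their Theorem~9 assumes
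\[
\frac{3^{\alpha+1}}{32\,C(m_1)^{\alpha}\Rt}\le L_1\le\Big(\frac{L_2}{C'}\Big)^{\alpha+1}\Rt^{\alpha},
\qquad
C'=\frac1{2C(m_2)}\Big(\frac{C(m_1)}{32}\Big)^{\frac\alpha{\alpha+1}} .
\]
Since $(32\Rt\Delta)^{\alpha+1}=32\Rt\,C(m_1)^\alpha L_1$, the left inequality says $32\Rt\Delta\ge3$. After taking $(\alpha+1)$-th roots, the right inequality says $\Delta\le2C(m_2)L_2$. Together they are~\eqref{eq:radii}. Their remaining constraint involves an $L_2$ bound and serves to make the balls nested. We do not use it.

\section{PROOFS OF RESULTS}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\textbf{Choosing Two Bumps.}
Under $f$, a query at which some $\varphi_i$ is nonzero costs $a$. The expected number of such queries is therefore at most $\min\{T,\Reg(f)/a\}$. Let $\varphi_i$ and $\varphi_j$ be the two functions that receive the fewest of them in expectation. Put $g=H(\varphi_i-\varphi_j)$ and $N=\#\{t\le T:g(x_t)\ne0\}$. Then $\E_fN\le\Nb$.

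\medskip\noindent
\textbf{Pairing the Likelihoods.}
Regard $x_1,\dots,x_T$ and $N$ as fixed functions of the trajectory $(U,y_1,\dots,y_T)$. Under a reward function $h$, the trajectory has density
\[
p_h=(2/\pi)^{T/2}\exp\Big(-2\sum_{t=1}^T\big(y_t-h(x_t)\big)^2\Big)
\]
with respect to the product of the law of $U$ and Lebesgue measure. Since $(r-s)^2+(r+s)^2=2r^2+2s^2$, on every trajectory we have
\begin{equation}\label{eq:amgm}
\frac{p_{f+g}+p_{f-g}}2\ \ge\ \sqrt{p_{f+g}\,p_{f-g}}\ =\ p_f\,\exp\Big(-2\sum_{t=1}^Tg(x_t)^2\Big)\ \ge\ p_f\,(1-2H^2N).
\end{equation}

\medskip\noindent
\textbf{Lower Bounding Cumulative Regret.}
Both $f+g=f_{ij}$ and $f-g=f_{ji}$ have maximum $H$, and both are at most $a$ wherever $g=0$. For either function, the regret of a trajectory is thus at least $(H-a)(T-N)$. Multiply~\eqref{eq:amgm} by this nonnegative quantity and integrate:
\[
\frac{\Reg(f_{ij})+\Reg(f_{ji})}2\ \ge\ (H-a)\,\E_f\big[(T-N)(1-2H^2N)\big]\ \ge\ (H-a)\big(T-\Nb-2H^2\Nb\,T\big).
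\]
One of the two regrets is at least their average. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $C=C(m_1)$ and $M=32\Rt\Delta$, and let $S$ be the supremum of $\Reg$ over $\Hk_{k_1}(\X,B_1)$. By~\eqref{eq:Delta} and~\eqref{eq:radii},
\[
\Delta M^\alpha=C^\alpha L_1,\qquad M\ge3 .
\]

\noindent
\textbf{Function Construction.}
Let $0<a\le\Delta/2$, and let $\varphi\in W_0^{m_1}$ be nonnegative, zero outside $(0,\frac12)$, and of maximum $1$. We apply Lemma~\ref{lem:key} to
\[
f(x)=a\,\psi\big(x-\tfrac12\big),\qquad \varphi_i(x)=\varphi\big(nx-\tfrac{i-1}2\big),\quad i=1,\dots,n .
\]
By~\eqref{eq:radii}, $|f|_{m_2}=a/C(m_2)\le L_2$. So $f\in\Hk_{k_2}(\X,B_2)$, and $\Reg(f)\le\Rt$. This gives the first relation below. The second holds because the supports do not overlap.
\begin{equation}\label{eq:two}
2H^2\Nb\le\frac{4H^2\Rt}{an},
\qquad\qquad
|f_{ij}|_{m_1}^2=\frac{a^2}{C^2}+2H^2n^{2\alpha}|\varphi|_{m_1}^2 .
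\end{equation}

\noindent
\textbf{Choosing the Parameters for $m_1\ge2$.}
Here $\alpha\ge1$ and $C\le1$, so
\begin{equation}\label{eq:budget}
\Delta M^\alpha\le CL_1 .
\end{equation}
Take $\varphi=\psi$, $a=\Delta/3$, $H=2a$ and $n=\lfloor M\rfloor\ge3$, so that $M\le\frac43n$. By~\eqref{eq:two} and~\eqref{eq:budget},
\[
2H^2\Nb\le\frac M{6n}\le\frac29,
\qquad\qquad
|f|_{m_1}^2\le|f_{ij}|_{m_1}^2\le\frac{9a^2M^{2\alpha}}{C^2}\le L_1^2 .
\]
Thus $f$ and all the $f_{ij}$ lie in $\Hk_{k_1}(\X,B_1)$, and in particular $a\Nb\le\Reg(f)\le S$. Lemma~\ref{lem:key} gives $S\ge\frac79aT-S$. Hence $S\ge\frac7{54}\Delta T\ge\frac18\Delta T$.

\medskip\noindent
\textbf{Choosing the Parameters for $m_1=1$.}
Here $L_1^2=\Delta^2M/C$. Take the tent $\varphi(x)=\max\{0,1-|4x-1|\}$, for which $|\varphi|_1^2=8$. Take $a=\Delta/21$, $H=6a$ and $n=\lfloor2M\rfloor\ge6$, so that $M\le\frac7{12}n$ and $\Nb\le T/3$. By~\eqref{eq:two} and~\eqref{eq:crude},
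\[
2H^2\Nb\le\frac{3M}{14n}\le\frac18,
\qquad\qquad
|f_{ij}|_1^2\le(25+1152M)\,a^2\le441\sqrt8\,Ma^2\le L_1^2 .
\]
Thus all the $f_{ij}$ lie in $\Hk_{k_1}(\X,B_1)$, and Lemma~\ref{lem:key} gives $S\ge5aT\big(1-\frac13-\frac18\big)=\frac{65}{504}\Delta T\ge\frac18\Delta T$. \qed

\medskip\noindent
\textbf{Remark on the Constant.}
The second choice of parameters is needed only to match the constant as printed. \citet{liu2023} take $\lfloor(CL_1/\Delta)^{1/\alpha}\rfloor$ bins and then write $C$ in place of $C^{1/\alpha}$. If the exponent is restored, so that $C(m_1)^{1/\alpha}$ replaces $C(m_1)$ in~\eqref{eq:Delta}, then~\eqref{eq:budget} holds with equality, and the first choice of parameters works for every $m_1\ge1$. The theorem therefore holds with either constant.

\subsection{Proof of Corollary~\ref{cor:matern}}\label{app:matern}

Apply Theorem~\ref{thm:main} with $m_i=\nu_i+\frac12$, so that $\alpha=\nu_1$, and with $\Rt=T^{(\nu_2+1)/(2\nu_2+1)}(\log T)^b$ for a large enough constant $b$. As $T\to\infty$, we have $\Delta\to0$ and $\Rt\Delta\to\infty$, so~\eqref{eq:radii} eventually holds. Up to logarithmic factors, $\Delta T$ is a power of $T$ with exponent
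\[
1-\frac{\nu_1}{\nu_1+1}\cdot\frac{\nu_2+1}{2\nu_2+1}=\frac{\nu_1\nu_2+2\nu_2+1}{(\nu_1+1)(2\nu_2+1)},
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $\Psi(x)=\prod_{l=1}^d\psi(x_l)$. There is a constant $A$ such that
\[
\|\Psi(q\,\cdot-b)\|_{(1)}\le Aq^\nu\qquad\text{for all }q\ge1,\ b\in\R^d .
\]
For the H\"older norm, this follows by differentiating. For the RKHS norm, substitute $\omega=q\xi$ in~\eqref{eq:fourier} and use $1+q^2\|\xi\|^2\le q^2(1+\|\xi\|^2)$. This bounds the squared norm by $c_1^{-1}q^{2\nu}\int|\hat\Psi(\xi)|^2(1+\|\xi\|^2)^{\nu+d/2}\,d\xi$, and the integral is finite because $\Psi$ is smooth and compactly supported.

Let $\Psi_0(x)=\Psi(x-(\frac12,\dots,\frac12))$, and set
\[
\varepsilon=\min\Big\{\frac1{96},\frac{B_1}{5A},\frac{B_2}{\|\Psi_0\|_{(2)}}\Big\},
\qquad q=\big\lceil6\Rt^{1/(\nu+d)}\big\rceil,\qquad a=\varepsilon q^{-\nu},\qquad H=2a .
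\]
Apply Lemma~\ref{lem:key} to $f=a\Psi_0$ and the $n=q^d\ge6$ bumps $\Psi(qx-z/2)$, $z\in\{0,\dots,q-1\}^d$. We have $\|f\|_{(2)}\le B_2$, so $\Reg(f)\le\Rt$. The triangle inequality gives $\|f_{ij}\|_{(1)}\le5A\varepsilon\le B_1$. Finally, $\Nb\le T/3$ and $2H^2\Nb\le16\varepsilon\Rt q^{-(\nu+d)}\le\frac16$. Since $q\le7\Rt^{1/(\nu+d)}$, some $f_{ij}$ satisfies
\[
\Reg(f_{ij})\ge\frac{aT}2\ge\frac{\varepsilon}{2\cdot7^\nu}\,T\,\Rt^{-\frac\nu{\nu+d}},
\]
which proves the theorem. \qed

\end{document}
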